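\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{\it Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{observation}{\it Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{TV}}
\newcommand{\hS}{\hat S}
\newcommand{\hM}{\hat M}
\newcommand{\tY}{\tilde Y}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Common Randomness Thresholds for Rate-Distortion-Perception Coding of Finite Semantic Sources with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chai, Xiao, Shi and Saad studied the rate-distortion-perception tradeoff of an indirectly observed semantic source with side information, assuming unlimited common randomness. We ask how much common randomness the optimal tradeoff needs. When the encoder does not know the decoder's side information, an achievable amount is known for directly observed sources, but a matching converse has been available only in special cases. We consider arbitrary finite-alphabet memoryless sources with additive distortion. We first find the optimal distortion, with unlimited common randomness, for every block total variation budget $P$. Our main result is a single-letter formula for the least common randomness rate that attains this distortion over a noiseless link. It holds for every $P<1$ and every communication rate up to the one at which the perfect-perception distortion stops decreasing, and it does not depend on $P$. For a noisy channel we give upper and lower bounds that differ by at most a noise entropy term. The converse shows that an optimal Wyner-Ziv code must contain a hidden codeword on which the two terminals nearly agree. For a doubly symmetric binary source we obtain the threshold in closed form.
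\end{abstract}

\begin{IEEEkeywords}
Semantic communication, rate-distortion-perception, side information, common randomness.
\end{IEEEkeywords}

\section{Introduction}

The receiver of a semantic communication system should produce an output that is close to a hidden source and is also distributed like it. Chai, Xiao, Shi and Saad \cite{chai} modeled this task with an encoder that observes the source indirectly, side information that may differ between the terminals, a noisy channel, and a total variation (TV) perception constraint. Their main result \cite[Theorem 1]{chai} describes the achievable rate-distortion-perception triples.

That description leaves two quantities undetermined. First, its strong perception constraint is expressed through $n$-letter distributions, so it does not give the optimal distortion as a single-letter function of the budget $P$. Second, the terminals share a real-valued random variable, that is, an unlimited amount of common randomness (CR). It does not say how much of this resource is needed.

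The second question is the harder one. With side information at the decoder only, Hamdi, Wagner and G\"und\"uz \cite{hwg} gave an inner bound for limited CR, for a directly observed source and $P=0$. They proved a converse for limited CR when the source and the side information are conditionally independent given a common part. The obstacle in general is that the side information is itself random and correlated with the encoder's observation, so it may stand in for CR in ways that are hard to quantify.

In this paper we remove this obstacle at the optimal operating points. For all finite-alphabet memoryless sources and additive distortion measures, we prove the following.
\begin{itemize}
\item With unlimited CR, the optimal distortion under the strong constraint is the linear interpolation between its values at $P=0$ and $P=1$, both of which are single-letter (Theorem~\ref{th1}).
\item Over a noiseless link, the least CR rate that attains this distortion is the positive part of
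\[
\min\,\{I(Z;\hS)-I(Z;X)\}.
\]
Here $X$ is the encoder's observation, $\hS$ is the reconstruction, $Z$ is a Wyner-Ziv auxiliary variable, and the minimum is over the test channels that are optimal at $P=0$. This holds for all $P<1$ and all rates up to the one at which the distortion at $P=0$ saturates. For noisy channels we prove two-sided bounds (Theorem~\ref{th2}).
\item For a doubly symmetric binary source the threshold has a closed form. In this example perception costs no distortion, yet it requires a positive CR rate at all intermediate communication rates (Theorem~\ref{th3}).
\end{itemize}
The main contribution is the converse part of Theorem~\ref{th2}. It needs no full-support assumption and no uniqueness of the optimal test channel.

\section{Related Work}

\subsection{Semantic Communications}
Treating the meaning of a message as a hidden state leads to indirect rate-distortion problems \cite{liu,xiao}, to which \cite{chai} added a perception constraint. Decoder side information is handled by the theory of Wyner and Ziv \cite{wz}. Over noisy channels, source-channel separation remains optimal under block perception constraints when CR is unlimited \cite{tian}, but it can fail without CR \cite{qu,tian}. This failure is why our threshold is exact for noiseless links and only bounded for noisy ones.

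\subsection{Rate-Distortion-Perception Tradeoff}
The tradeoff was formulated in \cite{blau}, and coding theorems were given in \cite{theis,chen}. Without side information and at $P=0$, the role of limited CR was settled by Saldi, Linder and Y\"uksel \cite{saldi} and by Wagner \cite{wagner}. Niu et al.\ \cite{niu} treated side information at both terminals. They solved the empirical problem, and their converse under the strong TV constraint assumes an i.i.d.\ output.

The closest works are \cite{hg,hwg}, which consider direct observation and $P=0$. They solve the problem with side information at both terminals, and also a variant in which the output must be jointly realistic with the side information. For side information $Y$ at the decoder only and a constraint on the output alone, \cite[Theorem 14]{hwg} shows that, in our notation,
\begin{equation}\label{inner}
R\ge I(X;Z|Y),\qquad R+R_c\ge I(Z;\hS)-I(Z;Y)
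\end{equation}
are sufficient conditions on the communication rate $R$ and the CR rate $R_c$. Tightness is proved there in the common-part case mentioned above and when the CR rate is unrestricted \cite[Theorems 15 and 16]{hwg}. An inner bound for a secure variant appears in \cite{ahlgren}. The survey \cite{survey} records the conjecture that substantial CR remains necessary when the strong constraint is relaxed to a positive level.

Our coding scheme is that of \cite{hg,hwg}, which builds on \cite{cuff,song}, and we claim no novelty for it. The converse borrows several tools: change of measure \cite{tw}, Marton's coupling \cite{marton}, decorrelation by revealing a few symbols \cite{montanari}, the averaged chain rule behind the area theorem \cite{exit}, and the G\'acs-K\"orner common part \cite{gk}. The new step is Lemma~\ref{lem:key}, which extracts a common codeword from an optimal code by resampling the side information.

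\section{Problem Formulation and Main Results}

Let $(S_i,X_i,Y_i)$, $i\ge1$, be i.i.d.\ with an arbitrary law $p_{SXY}$ on finite alphabets, where without loss of generality $p_X>0$. The semantic source is $S$. The variable $X$ collects everything the encoder sees, namely its indirect observation and its own side information. The decoder's side information is $Y$. There is one observation per source symbol, and random subsampling can be modeled by an erasure symbol in $X$. For $d:\mathcal S\times\mathcal S\to[0,\infty)$ we put $d(s^n,\hat s^n)=\frac1n\sum_i d(s_i,\hat s_i)$.

The terminals are connected by a finite memoryless channel $G$ of capacity $C>0$. Let $H_G=\max_a H(G(\cdot|a))$. A noiseless link has $H_G=0$. Logarithms are binary, $H_b$ is the binary entropy, and $[x]^+=\max(x,0)$.

\begin{definition}
A code of length $n$ consists of a number $m$ of channel uses, a CR variable $U\in\mathcal U$ independent of the sources, a stochastic encoder that maps $(X^n,U)$ to a channel input $M^m$, and a stochastic decoder that maps $(\hM^m,Y^n,U)$ to $\hS^n\in\mathcal S^n$, where $\hM^m$ is the channel output. Private randomness is unrestricted.
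\end{definition}

\begin{definition}
Let $R\ge0$, $R_c\in[0,\infty]$ and $P\in[0,1]$. The tuple $(R,R_c,D,P)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
\[
mC\le n(R+\epsilon),\qquad \log|\mathcal U|\le n(R_c+\epsilon),\qquad \E\,d(S^n,\hS^n)\le D+\epsilon,
\]
together with the relevant one of
\begin{align*}
\TV(p_S^n,p_{\hS^n})&\le P+\epsilon &&\text{(strong perception)},\\
\E\,\TV(\hat p_{S^n},\hat p_{\hS^n})&\le P+\epsilon &&\text{(empirical perception)}.
\end{align*}
Here $\TV(p,p')=\sup_A|p(A)-p'(A)|$, and $\hat p$ denotes an empirical distribution. When $R_c=\infty$, $U$ may be any real-valued random variable.
\end{definition}

\begin{definition}
A test channel is a law of the form $p_{SXY}\,p_{Z|X}\,p_{\hS|YZ}$. Define
\begin{align}
\Delta(R,P)&=\min\{\E\,d(S,\hS):\ I(X;Z|Y)\le R,\ \TV(p_S,p_{\hS})\le P\},\\
\Gamma(R)&=\min\{I(Z;\hS)-I(Z;X):\ \text{the test channel attains }\Delta(R,0)\}.
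\end{align}
Let $R_{\max}$ be the least rate at which $\Delta(\cdot,0)$ reaches its minimum.
\end{definition}

The variable $Z$ may take values in any standard Borel space. By the support lemma \cite[Appendix C]{egk}, applied to the pairs $(p_{X|Z=z},p_{\hS|Y,Z=z})$, it can be replaced by one with $|\mathcal X|+|\mathcal S|+1$ values while preserving $p_X$, $p_{\hS}$, $H(X|Y,Z)$, $\E\,d(S,\hS)$ and $H(X|Z)-H(\hS|Z)$. The minima are therefore attained. Mixing test channels shows that $\Delta(\cdot,0)$ is convex. It is also nonincreasing, so it is strictly decreasing on $[0,R_{\max}]$. Hence
\begin{equation}\label{tight}
I(X;Z|Y)=R\quad\text{for every test channel attaining $\Delta(R,0)$, if }R\le R_{\max}.
\end{equation}

We first identify the optimal distortion.

\begin{theorem}\label{th1}
Under the strong constraint, $(R,\infty,D,P)$ is achievable if and only if
\begin{equation}
D\ge D^*(R,P):=(1-P)\,\Delta(R,0)+P\,\Delta(R,1).
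\end{equation}
Under the empirical constraint, for every $R_c\in[0,\infty]$, $(R,R_c,D,P)$ is achievable if and only if $D\ge\Delta(R,P)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app1}.
\end{IEEEproof}

Let $R_c^*(R,P)$ be the infimum of those $R_c$ for which $(R,R_c,D^*(R,P),P)$ is achievable under the strong constraint. Our main result is the following.

\begin{theorem}\label{th2}
Let $0\le P<1$ and $0\le R\le R_{\max}$. Over a noiseless link,
\begin{equation}
R_c^*(R,P)=[\Gamma(R)]^+.
\end{equation}
More generally, over any finite memoryless channel with $C>0$,
\begin{equation}\label{sandwich}
[\Gamma(R)-RH_G/C]^+\le R_c^*(R,P)\le[\Gamma(R)]^+.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app2}.
\end{IEEEproof}

\begin{observation}
The block constraint in the region of \cite{chai} cannot be evaluated on single letters, which would give $\Delta(R,P)$. Nor can it be evaluated on i.i.d.\ outputs, which would give $\Delta(R,0)$ for all $P<1$. For example, let $R=0$, let $Y$ be constant, and let $S\sim\mathrm{Ber}(\pi)$ with $0<\pi<\frac12$ and Hamming distortion. Then
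\[
\Delta(0,P)=\pi+(1-2\pi)[\pi-P]^+,\qquad D^*(0,P)=\pi+(1-2\pi)\pi(1-P),
\]
so $\Delta(0,P)<D^*(0,P)<\Delta(0,0)$ for $0<P<1$. The empirical part of Theorem~\ref{th1} is a routine extension of \cite{wz,chen,niu}, included for comparison.
\end{observation}

\begin{observation}
Substituting $R=I(X;Z|Y)=I(Z;X)-I(Z;Y)$ into \eqref{inner} gives $R_c\ge I(Z;\hS)-I(Z;X)$. Theorem~\ref{th2} with $S=X$ and $P=0$ thus shows that, for every finite source and every attainable distortion, the inner bound of \cite{hwg} is exact at the minimum communication rate. Under the hypotheses of the theorem and over a noiseless link, CR of rate zero suffices if and only if some optimal test channel has $I(Z;\hS)\le I(Z;X)$.
\end{observation}

\begin{observation}
In the same setting the threshold is constant on $0\le P<1$, while no CR is needed at $P=1$. Relaxing the TV constraint therefore saves no CR at the optimal distortion until the constraint becomes vacuous. This is a sharp form, for TV, of the conjecture recorded in \cite{survey}.
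\end{observation}

\begin{observation}
The noise term in \eqref{sandwich} cannot be dropped, by an example from \cite{qu,tian}. Let $S=X$ be a uniform bit with Hamming distortion, let $Y$ be constant, and let $G$ be a binary symmetric channel used once per symbol. Then $R=C$ and $\Gamma(R)=H_G$. Uncoded transmission is optimal and uses no CR, so the lower bound is attained.
\end{observation}

\section{Closed-Form Threshold of a Binary Semantic Information Source}

Let $S$ be a uniform bit, $X=S\oplus N_1$ and $Y=X\oplus N_2$. Here $S$, $N_1\sim\mathrm{Ber}(q)$ and $N_2\sim\mathrm{Ber}(r)$ are independent, $0\le q<\frac12$ and $0<r<\frac12$. Following \cite{wz}, define
\[
g(t)=H_b\big(r(1-t)+t(1-r)\big)-H_b(t),\qquad 0\le t\le\tfrac12,
\]
and let $t_c$ be the unique root in $(0,r)$ of $g(t)+(r-t)g'(t)$. For $0\le R\le H_b(r)$ put
\[
(\theta,t)=\begin{cases}(R/g(t_c),\ t_c)&\text{if }R<g(t_c),\\ (1,\ g^{-1}(R))&\text{if }R\ge g(t_c).\end{cases}
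\]

\begin{theorem}\label{th3}
For this source, with Hamming distortion and a noiseless link, $R_{\max}=H_b(r)$. For $0\le R\le H_b(r)$ and $0\le P<1$,
\begin{equation}
D^*(R,P)=q+(1-2q)\big(\theta t+(1-\theta)r\big),\qquad R_c^*(R,P)=\theta H_b(t).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app3}.
\end{IEEEproof}

\begin{observation}
The optimal distortion is the classical Wyner-Ziv one, so the whole cost of perception is paid in CR. The threshold grows linearly in $R$, peaks at $R=g(t_c)$, and returns to zero at $R=H_b(r)$. For instance, with $q=0.1$ and $r=0.25$, distortion $0.14$ needs $R\approx0.562$, and at this rate it needs $R_c=H_b(0.05)\approx0.286$.
\end{observation}

\begin{observation}
Suppose that the encoder also sees $Y$. In any optimal test channel we may then replace $Z$ by $(Y,\hS)$. This gives $I(Z;\hS)=1\le I(Z;X,Y)$, so no CR is needed. Hence the positive threshold in Theorem~\ref{th3} cannot be obtained by giving $Y$ to the encoder and applying the known converse for that case.
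\end{observation}

\section{Conclusions}
For finite memoryless semantic sources with side information, we have found the optimal distortion under every TV budget. For $P<1$, $R\le R_{\max}$ and a noiseless link, we have also found the exact CR rate needed to attain it. We have not determined the distortion when the CR rate is below the threshold, the threshold for $R>R_{\max}$, or its exact value for general noisy channels.

\appendices

\section{Proof of Theorem~\ref{th1}}\label{app1}

\subsection{Achievability}
We use the soft covering lemma \cite{cuff}: if at least $2^{n(I(A;B)+\delta)}$ codewords, with $\delta>0$, are drawn independently from $p_A^n$, and a uniformly chosen one is sent through $p_{B|A}^n$, then the expected TV distance between the output law and $p_B^n$ tends to zero.

\begin{lemma}\label{lem:ach}
Fix a test channel with finite $Z$ and $I(X;Z|Y)\le R$, and let $\delta>0$, $\rho\ge0$. There are noiseless codes with $\lceil2^{n(R+2\delta)}\rceil$ messages and $|\mathcal U|=\lceil2^{n\rho}\rceil$ for which the joint empirical distribution of $(S^n,\hS^n)$ tends to $p_{S\hS}$ in probability. If $\rho\ge I(Z;\hS)-I(Z;X)$, they can be chosen so that also $\TV(p_{\hS^n},p_{\hS}^n)\to0$.
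\end{lemma}
\begin{IEEEproof}
Draw codewords $Z^n(j,l,u)$ independently from $p_Z^n$, where $j$ is a message, $1\le l\le\lceil2^{n(I(Y;Z)-\delta)}\rceil$ and $u\in\mathcal U$. There are at least $2^{n(I(X;Z)+\delta)}$ pairs $(j,l)$. Let $Q$ be the law under which $(J,L,U)$ is uniform and $(S^n,X^n,Y^n,\hS^n)$ is generated from $Z^n(J,L,U)$ by $p^n_{SXY\hS|Z}$. On average over the codebook, the following quantities tend to zero:
\begin{itemize}
\item $\TV(Q_{UX^n},Q_U\,p_X^n)$, by soft covering for each $u$;
\item $\TV(Q_{\hS^n},p_{\hS}^n)$, by soft covering, if the condition on $\rho$ holds;
\item the error probability in decoding $L$ from $(J,U,Y^n)$, by the random coding theorem for $p_{Y|Z}$;
\item the expected TV distance between the joint empirical distribution and $p_{S\hS}$, by the law of large numbers.
\end{itemize}
Fix codebooks for which their sum tends to zero. The encoder draws $(J,L)$ from $Q(\cdot|X^n,U)$ and sends $J$. The decoder estimates $L$ and applies $p^n_{\hS|YZ}$ to $Y^n$ and the estimated codeword. Under $Q$, the law of $(S^n,Y^n)$ given $(X^n,J,L,U)$ is $p^n_{SY|X}$, as it is in the real system. By the first and third items, the real joint law is therefore within $o(1)$ of $Q$ in TV.
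\end{IEEEproof}

For the empirical constraint, apply Lemma~\ref{lem:ach} with $\rho=0$ to an optimizer of $\Delta(R,P)$.

For the strong constraint, take one code from an optimizer of $\Gamma(R)$ with $\rho=[\Gamma(R)]^+$, and a second from an optimizer of $\Delta(R,1)$ with $\rho=0$. The encoder privately selects the second code with probability $P$ and signals its choice with one bit. The distortion tends to $D^*(R,P)$, and by convexity the TV distance is at most $P+o(1)$.

In both cases, send the message over $\lfloor n(R+3\delta)/C\rfloor$ channel uses with vanishing maximal error probability. This changes the joint law by $o(1)$ in TV. Achievability follows, and so does
\begin{equation}\label{upper}
R_c^*(R,P)\le[\Gamma(R)]^+.
\end{equation}

\subsection{Posteriors and Weak Limits}
Let $\mathcal V$ be the simplex of distributions on $\mathcal X$. Given random variables $(X,Y)$, with any law of $X$, we call a $\mathcal V$-valued variable $V$ a \emph{posterior for} $\Xi$ if $V$ is a function of $\Xi$ and
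\[
\Pr(X=x,Y=y\,|\,\Xi)=V(x)\,p_{Y|X}(y|x).
\]
Then $V$ is also a posterior for any function of $\Xi$ that determines $V$. The law of $X$ given $(\Xi,Y)$ is proportional to $V(x)p_{Y|X}(Y|x)$, and we call it the \emph{update} of $V$ by $Y$.

For $v\in\mathcal V$, form a graph on $\supp v$ by joining $x$ and $x'$ when $p_{Y|X}(y|x)p_{Y|X}(y|x')>0$ for some $y$. For $x\in\supp v$, let $\varphi(v,x)$ be $v$ conditioned on the connected component of $x$. For other $x$ put $\varphi(v,x)=v$. The map $\varphi$ is Borel. We use three facts.
\begin{itemize}
\item[(F1)] If $V$ is a posterior for $\Xi$, then $H(X|\Xi,Y)$ and $H(Y|\Xi)$ are expectations of fixed continuous functions of $V$. If $\Xi$ is a tuple of $\mathcal V$-valued variables that includes $V$, the posterior property passes to weak limits, because it can be tested against continuous functions of $\Xi$.
\item[(F2)] For $A$ in a fixed finite set and $\Xi$ in a fixed compact metric space, $H(A|\Xi)$ is upper semicontinuous under weak convergence. Indeed, it is the infimum of $\E[-\log w(A|\Xi)]$ over continuous positive kernels $w$.
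\item[(F3)] Let $V$ be a posterior for itself and $Z=\varphi(V,X)$. Then $Z$ is a posterior for $(V,Z)$, because given $V$ it reveals exactly the component of $X$. All points of $\supp V$ that can produce $Y$ lie in this component. Hence $Z$ is almost surely a function of $(V,Y)$, and the updates of $V$ and $Z$ by $Y$ coincide.
\end{itemize}
Below, $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else, $Y_{\setminus i}=(Y_j)_{j\ne i}$, and $\Rightarrow$ denotes convergence in law. We pass to subsequences without changing notation.

\subsection{Conditioning on an Event}
An achievable tuple gives a sequence of codes that satisfy the constraints with $\epsilon=o(1)$. Let $E=E_n$ be an event determined by $\hS^n$ and independent auxiliary randomness, with $\liminf\Pr(E)>0$. Let $D_{E,n}=\E[d(S^n,\hS^n)|E]$. Conditioning on $E$ destroys the memorylessness of the side information, and the next lemma restores it.

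\begin{lemma}\label{lem:cond}
There are random variables $(W,X^n,Y^n,\hS^n)$, on a new probability space, with the following properties.
\begin{itemize}
\item[(a)] Given $(W,X^n)$, the law of $Y^n$ is $\prod_ip_{Y|X}(\cdot|X_i)$.
\item[(b)] $\hS^n$ has the law of the code's output given $E$, the law of $X_T$ tends to $p_X$, and $\E\,\bar d(X_T,Y_T,\hS_T)=D_{E,n}+o(1)$. Here $\bar d(x,y,\hat s)=\sum_sp_{S|XY}(s|x,y)d(s,\hat s)$.
\item[(c)] $H(X^n|W,Y^n)\ge n(H(X|Y)-R)-o(n)$.
\item[(d)] $\sum_iI(X_i;\hS_i|W,Y^n)=o(n)$.
\item[(e)] If $R_c<\infty$, then $H(W)\le n(R+R_c+RH_G/C)+o(n)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{Change of measure.} Let $\sP$ be the law of the code, $\sQ=\sP(\cdot|E)$, and $c=-\log\sP(E)=O(1)$. Write $\tY^n$ for the code's side information, and let $W_0=(U,\hM^m)$. All entropies below are computed under $\sQ$. By the chain rule, every marginal or conditional relative entropy of $\sQ$ with respect to $\sP$ is at most $c$. Also, for any random variable $F$,
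\begin{equation}\label{cs}
|\E_\sQ F|\le\big(\E_\sP F^2/\sP(E)\big)^{1/2}.
\end{equation}
On the variables of the code, $d\sQ/d\sP$ depends only on $\hS^n$. Hence the Markov chain $X^n-(W_0,\tY^n)-\hS^n$ still holds under $\sQ$, and $D_{E,n}=\E_\sQ\,\bar d(X_T,\tY_T,\hS_T)$.

Applying \eqref{cs} to centered symbol counts shows that the law of $(X_T,\tY_T)$ tends to $p_{XY}$. Therefore
\[
H(X^n,\tY^n)\ge\E_\sQ[-\log p_{XY}^n(X^n,\tY^n)]-c=nH(X,Y)-o(n),
\]
and $H(\tY^n)\le nH(Y)+o(n)$. Since $U$ is independent of the sources under $\sP$, we have $I(U;X^n,\tY^n)\le c$. Thus $H(X^n|U,\tY^n)\ge nH(X|Y)-o(n)$.

Let $G^*$ be the capacity-achieving output law. The relative entropy of every $G(\cdot|a)$ with respect to $G^*$ is at most $C$. Consider the sums
\[
\sum_{j=1}^m\log\frac{G(\hM_j|M_j)}{G^*(\hM_j)},\qquad \sum_{j=1}^m\log\frac1{G^*(\hM_j)}.
\]
Under $\sP$ and given $M^m$, each has independent bounded terms, and their conditional means are at most $mC$ and $m(C+H_G)$. By \eqref{cs}, applied to the deviations from the conditional means, their $\sQ$-expectations obey the same bounds up to $O(\sqrt n)$. Using $(G^*)^m$ as a reference law for $\hM^m$, we get
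\begin{align}
I(X^n,\tY^n,U,M^m;\hM^m)&\le c+mC+O(\sqrt n),\nonumber\\
H(\hM^m)&\le m(C+H_G)+O(\sqrt n).\label{outent}
\end{align}
Consequently
\begin{equation}\label{ratebd}
H(X^n|W_0,\tY^n)\ge n(H(X|Y)-R)-o(n).
\end{equation}

\emph{Coupling.} Marton's inequality \cite{marton} states that a law on $\mathcal Y^n$ with relative entropy $b$ bits with respect to a product law can be coupled to that law with expected Hamming distance at most $(nb\ln2/2)^{1/2}$. Apply it conditionally on $(W_0,X^n)$, with the product law $\prod_ip_{Y|X}(\cdot|X_i)$. The average of $b$ is at most $c$. We can therefore generate from $(W_0,X^n,\tY^n)$ and fresh randomness a sequence $Y^n$ that has this product law given $(W_0,X^n)$ and satisfies $\Pr(Y_T\ne\tY_T)=O(n^{-1/2})$. This proves (b).

By Fano's inequality, $H(Y^n|\tY^n)$ and $H(\tY^n|Y^n)$ are $o(n)$. So \eqref{ratebd} also holds with $Y^n$ in place of $\tY^n$. Since $(X^n,Y^n)-(W_0,\tY^n)-\hS^n$ is a Markov chain,
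\[
n\epsilon_n:=I(X^n;\hS^n|W_0,Y^n)\le H(\tY^n|Y^n)=o(n).
\]

\emph{Revealing a few symbols.} Let $\ell=\lfloor n\sqrt{\epsilon_n}\rfloor+1=o(n)$, and let $T_1,\dots,T_\ell$ be independent uniform indices. Then
\[
I(X_{T_1},\dots,X_{T_\ell};\hS^n|W_0,Y^n,T_1,\dots,T_\ell)\le n\epsilon_n.
\]
One of the $\ell$ terms of its chain rule expansion is at most $n\epsilon_n/\ell\le\sqrt{\epsilon_n}$. Fixing suitable values of the earlier indices in that term gives a deterministic set $B$, with $|B|<\ell$, such that
\[
\frac1n\sum_iI(X_i;\hS^n|W_0,X_B,Y^n)\le\sqrt{\epsilon_n}.
\]
Put $W=(W_0,X_B)$. Then (a) and (d) hold. Since $H(X_B)=o(n)$, (c) follows from the version of \eqref{ratebd} for $Y^n$, and (e) follows from \eqref{outent}.
\end{IEEEproof}

For these variables, let $V_i$ be the conditional law of $X_i$ given $(W,Y_{\setminus i})$. Pass to a subsequence along which
\begin{equation}\label{limit}
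(V_T,X_T,Y_T,\hS_T)\Rightarrow(V,X,Y,\hS),\qquad\text{and put }Z=\varphi(V,X).
\end{equation}

\begin{lemma}\label{lem:limit}
With $S$ generated from $(X,Y)$ by $p_{S|XY}$, the law of $(S,X,Y,Z,\hS)$ is a test channel. It satisfies $I(X;Z|Y)\le R$, $\E\,d(S,\hS)=\lim D_{E,n}$, and
\begin{equation}\label{margent}
\frac1n\sum_iH(X_i|W,Y^n)\to H(X|V,Y)=H(X|Z,Y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (a), relative to $(X_T,Y_T)$ the variable $V_T$ is a posterior for $(T,W,Y_{\setminus T})$. So (F1) and (F3) give \eqref{margent} and the chain $Z-X-Y$. By (b), $(X,Y)\sim p_{XY}$. By (d),
\[
H(X_T|V_T,Y_T,\hS_T)\ge\frac1n\sum_iH(X_i|W,Y^n,\hS_i)=H(X|V,Y)-o(1).
\]
Thus (F2) gives $I(X;\hS|V,Y)=0$. By (F3), the law of $X$ given $(V,Y,\hS)$ is then the update of $Z$ by $Y$, and $Z$ is a function of $(V,Y)$. Hence $X-(Z,Y)-\hS$ is a Markov chain. The rate bound follows from (c), \eqref{margent} and subadditivity of entropy. The distortion follows from (b).
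\end{IEEEproof}

\subsection{Converse}
For the empirical constraint, let $E$ be the whole space. By Jensen's inequality, $\TV(p_S,p_{\hS_T})\le P+o(1)$. Lemma~\ref{lem:limit} then gives $D\ge\Delta(R,P)$.

For the strong constraint, let $E$ occur with conditional probability $\min\{1,p_S^n(\hS^n)/p_{\hS^n}(\hS^n)\}$ given $\hS^n$. Then $\Pr(E)=1-\TV(p_S^n,p_{\hS^n})$, which tends along a subsequence to some $\alpha\ge1-P$.

Suppose $\alpha>0$. The law of $\hS^n$ given $E$ is at most $p_S^n/\Pr(E)$ pointwise. Under this law the empirical distribution therefore still tends to $p_S$ in probability, and the entropy is at least $\E[-\log p_S^n(\hS^n)]+\log\Pr(E)$. For the variables of Lemmas~\ref{lem:cond} and~\ref{lem:limit}, this means
\begin{equation}\label{real}
p_{\hS}=p_S,\qquad H(\hS^n)\ge nH(S)-o(n).
\end{equation}
So $D_E:=\lim D_{E,n}\ge\Delta(R,0)$.

If $\alpha<1$, the two lemmas applied to the complement of $E$ show, along a further subsequence, that its conditional distortion has a limit of at least $\Delta(R,1)$. Omitting any term of weight zero, and using $\Delta(R,0)\ge\Delta(R,1)$, we obtain
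\begin{equation}\label{chord}
D\ge\alpha D_E+(1-\alpha)\Delta(R,1)\ge\alpha\Delta(R,0)+(1-\alpha)\Delta(R,1)\ge D^*(R,P).
\end{equation}
This proves Theorem~\ref{th1}.

\section{Proof of Theorem~\ref{th2}}\label{app2}

The upper bound is \eqref{upper}. For the lower bound we need two lemmas. The first says that a refinement of a posterior that is useless given $Y$ can only reweight its components.

\begin{lemma}\label{lem:rigid}
Let $V$ be a posterior for $V$, and let $\bar V$ be a posterior for $(V,\bar V)$. If $H(X|\bar V,Y)\ge H(X|V,Y)$, then $\varphi(\bar V,X)=\varphi(V,X)$ almost surely.
\end{lemma}
\begin{IEEEproof}
Since $H(X|\bar V,Y)=H(X|V,\bar V,Y)$, we have $I(X;\bar V|V,Y)=0$. So the updates of $V$ and $\bar V$ by $Y$ agree almost surely. Also $V(X)>0$ almost surely. Hence almost every value $(v,\bar v)$ has two properties. First, $\supp\bar v\subseteq\supp v$. Second, for each $y$ that some point of $\supp\bar v$ can produce, there is $c_y>0$ such that $\bar v(x)=c_yv(x)$ whenever $p_{Y|X}(y|x)>0$.

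Let $x\in\supp\bar v$, and let $x'$ be adjacent to $x$ in the graph of $v$. Using an output common to both gives $\bar v(x')/v(x')=\bar v(x)/v(x)>0$. By induction along paths, $\bar v/v$ is a positive constant on the component of $x$ in the graph of $v$. By the inclusion of supports, this set is also the component of $x$ in the graph of $\bar v$. Thus $\varphi(\bar v,x)=\varphi(v,x)$.
\end{IEEEproof}

The second lemma finds the hidden codeword. The $V_i$ depend on the side information, so they need not form a codeword that the encoder could know. The lemma shows that, once restricted to components, they do form one if the source symbols are nearly independent given what the decoder sees.

\begin{lemma}\label{lem:key}
Assume property (a) of Lemma~\ref{lem:cond}, the convergence \eqref{limit}, and
\begin{equation}\label{tc}
\tau_n:=\sum_iH(X_i|W,Y^n)-H(X^n|W,Y^n)=o(n).
\end{equation}
Then, along a subsequence, there are functions $K_1,\dots,K_n$ of $(W,X^n)$, each taking finitely many values in $\mathcal V$, such that
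\begin{gather}
H(K^n|W,Y^n)=o(n),\qquad (K_T,\hS_T)\Rightarrow(Z,\hS),\label{k12}\\
H(K^n|W)\le nI(Y;Z)+o(n).\label{k3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: resampling the side information does not change $Z$.}
Pass $X^n$ through $p^n_{Y|X}$ a second time, with fresh randomness, to obtain $(Y'_1,\dots,Y'_n)$. Let $\xi_1,\dots,\xi_n$ be independent uniform variables on $[0,1]$, independent of everything else. Put $A_s=\{j:\xi_j<s\}$ and
\[
e_i(s)=I(X_i;X_{A_s\setminus i}\,|\,W,Y^n,A_s\setminus i).
\]
Each $e_i$ is nonnegative and nondecreasing. Expand $H(X^n|W,Y^n)$ by the chain rule in increasing order of the $\xi_j$, and average over them. This gives $\tau_n=\sum_i\int_0^1e_i(s)\,ds$, and so $\sum_ie_i(\frac12)\le2\tau_n$.

Let $A=A_{1/2}$. Write $V_i=v_i(W,Y_{\setminus i})$. Let $Y^A$ be the sequence obtained from $Y^n$ by replacing $Y_j$ with $Y_j'$ for $j\in A$, and define
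\[
V_i^A=v_i(W,Y^A_{\setminus i}),\qquad V_i'=v_i(W,Y'_{\setminus i}).
\]
Let $\bar V_i$ be the conditional law of $X_i$ given $F_i=(W,A\setminus i,Y_{\setminus i},Y'_{A\setminus i})$. By (a), relative to $(X_i,Y_i)$ it is a posterior for $F_i$, and $F_i$ determines $V_i$. By data processing,
\begin{equation}\label{gap}
H(X_T|V_T,Y_T)-H(X_T|\bar V_T,Y_T)=\frac1n\sum_iI(X_i;Y'_{A\setminus i}|W,Y^n,A\setminus i)\le\frac{2\tau_n}n\to0.
\end{equation}
Pass to a subsequence along which $(V_T,V_T^A,V_T',\bar V_T,X_T,Y_T,\hS_T)$ converges in law, to $(V,V^A,V',\bar V,X,Y,\hS)$ say. By (F1), \eqref{gap} and Lemma~\ref{lem:rigid}, $\varphi(\bar V,X)=\varphi(V,X)=Z$ almost surely.

Now exchange $Y_j$ and $Y_j'$ for all $j\in A$. This preserves the joint law of $W$, $X^n$, $A$ and the two side information sequences. It turns $V_i$ into $V_i^A$. It leaves $\bar V_i$ unchanged, because the likelihood $p_{Y|X}(y|x)p_{Y|X}(y'|x)$ is symmetric in $y$ and $y'$. Hence $(V^A,\bar V,X)$ has the law of $(V,\bar V,X)$, and $\varphi(V^A,X)=\varphi(\bar V,X)=Z$ almost surely.

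Given $(W,X^n,A)$, the sequences $Y^A$ and $Y'$ agree on $A$ and are independent off $A$. The sequences $Y^n$ and $Y^A$ agree off $A$ and are independent on $A$. Since $A$ and its complement have the same law, $(V^A,V',X)$ has the law of $(V,V^A,X)$. We conclude that
\begin{equation}\label{stable}
\varphi(V',X)=\varphi(V^A,X)=Z\quad\text{almost surely}.
\end{equation}

\emph{Step 2: construction of $K^n$.}
Fix $k\ge1$. Choose a Borel map $v\mapsto\langle v\rangle$ from $\mathcal V$ to a finite set $\mathcal K\subset\mathcal V$ that moves every point by at most $1/k$. Choose $0<\eta<1/(10k)$ with $H_b(5\eta)+5\eta\log|\mathcal K|\le1/k$.

By (F3), $\langle Z\rangle$ is a function of $(V,X)$ and also a function of $(V,Y)$. Under a probability measure on a compact metric space, the sets with null boundary form an algebra that generates the Borel sets, so they approximate every Borel set in measure. Hence there are maps $f_1,f_2$ into $\mathcal K$, continuous almost everywhere under the laws of $(V,X)$ and $(V,Y)$ respectively, with
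\[
\Pr(f_1(V,X)\ne\langle Z\rangle)\le\eta,\qquad \Pr(f_2(V,Y)\ne\langle Z\rangle)\le\eta.
\]
The pair $(V',X)$ has the law of $(V,X)$, so \eqref{stable} also gives $\Pr(f_1(V',X)\ne\langle Z\rangle)\le\eta$. By the continuous mapping theorem,
\begin{align}
\Pr\big(f_1(V_T,X_T)\ne f_1(V_T',X_T)\big)&\le2\eta+o(1),\label{dis1}\\
\Pr\big(f_1(V_T,X_T)\ne f_2(V_T,Y_T)\big)&\le2\eta+o(1).\label{dis2}
\end{align}

Let $K_i$ be a most probable value of $f_1(V_i,X_i)$ given $(W,X^n)$. Given $(W,X^n)$, the variables $f_1(V_i,X_i)$ and $f_1(V_i',X_i)$ are i.i.d. Every probability vector $w$ satisfies $\max_aw_a\ge\sum_aw_a^2$. So \eqref{dis1} yields
\begin{equation}\label{dis3}
\Pr\big(K_T\ne f_1(V_T,X_T)\big)\le2\eta+o(1).
\end{equation}
Together with \eqref{dis2}, this gives $\Pr(K_T\ne f_2(V_T,Y_T))\le5\eta$ for large $n$. Each $f_2(V_i,Y_i)$ is a function of $(W,Y^n)$. Fano's inequality and concavity therefore give $H(K^n|W,Y^n)\le n/k$.

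Moreover, $(f_1(V_T,X_T),\hS_T)\Rightarrow(f_1(V,X),\hS)$. By \eqref{dis3}, the Prokhorov distance between the laws of $(K_T,\hS_T)$ and $(Z,\hS)$ is at most $3\eta+1/k+o(1)$, which is below $2/k$ for large $n$. Letting $k$ grow sufficiently slowly with $n$ proves \eqref{k12}.

\emph{Step 3: the entropy of $K^n$.}
Let $\tilde V_i$ be the conditional law of $X_i$ given $\tilde F_i=(W,K^n,Y_{\setminus i},X^{i-1})$. Since $K^n$ is a function of $(W,X^n)$, property (a) shows that $\tilde V_i$ is a posterior for $\tilde F_i$ relative to $(X_i,Y_i)$. Also, $\tilde F_i$ determines $V_i$. By the chain rule, \eqref{k12} and \eqref{tc},
\begin{align*}
nH(X_T|\tilde V_T,Y_T)=H(X^n|W,K^n,Y^n)&\ge H(X^n|W,Y^n)-H(K^n|W,Y^n)\\
&=nH(X_T|V_T,Y_T)-o(n).
\end{align*}
Pass to a subsequence along which $(V_T,\tilde V_T,X_T,Y_T)\Rightarrow(V,\tilde V,X,Y)$. By (F1) and Lemma~\ref{lem:rigid}, $\varphi(\tilde V,X)=\varphi(V,X)=Z$. Applying (F3) to $\tilde V$ gives $H(Y|\tilde V)\ge H(Y|\tilde V,Z)=H(Y|Z)$. Therefore
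\[
H(Y^n|W,K^n)\ge\sum_iH(Y_i|\tilde F_i)=nH(Y|\tilde V)+o(n)\ge nH(Y|Z)-o(n).
\]
Finally, $H(Y^n|W)\le nH(Y_T)=nH(Y)+o(n)$, so
\[
H(K^n|W)=H(K^n|W,Y^n)+H(Y^n|W)-H(Y^n|W,K^n)\le nI(Y;Z)+o(n).
\]
This is \eqref{k3}.
\end{IEEEproof}

We now prove the lower bound in \eqref{sandwich}. Let $(R,R_c,D^*(R,P),P)$ be achievable, with $R_c<\infty$, $P<1$ and $R\le R_{\max}$. Take the event $E$ used for the strong constraint in Appendix~\ref{app1}, and the corresponding variables from Lemmas~\ref{lem:cond} and~\ref{lem:limit}.

Here $\alpha\ge1-P>0$, and every inequality in \eqref{chord} is an equality. Hence $D_E=\Delta(R,0)$. By \eqref{real} and Lemma~\ref{lem:limit}, the limiting test channel attains $\Delta(R,0)$, so \eqref{tight} gives $I(X;Z|Y)=R$. Then \eqref{margent} reads
\[
\sum_iH(X_i|W,Y^n)=n(H(X|Y)-R)+o(n).
\]
Comparing with property (c) gives \eqref{tc}, so Lemma~\ref{lem:key} applies.

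By \eqref{k12} and (F2), $\limsup H(\hS_T|K_T)\le H(\hS|Z)$. Using \eqref{real}, property (e) and \eqref{k3}, we obtain
\begin{align*}
nH(\hS)-o(n)\le H(\hS^n)&\le H(W)+H(K^n|W)+nH(\hS_T|K_T)\\
&\le n\big(R+R_c+RH_G/C+I(Y;Z)+H(\hS|Z)\big)+o(n).
\end{align*}
Since $R+I(Y;Z)=I(X;Z)$, it follows that
\[
R_c+RH_G/C\ge I(Z;\hS)-I(Z;X)\ge\Gamma(R).
\]
Together with $R_c\ge0$ and \eqref{upper}, this proves \eqref{sandwich}. Setting $H_G=0$ gives the noiseless case.

\section{Proof of Theorem~\ref{th3}}\label{app3}

For $0<s\le\frac12$ put $u=r(1-s)+s(1-r)$. Then $u(1-u)\ge s(1-s)$, and
\[
g''(s)\ln2=\frac1{s(1-s)}-\frac{(1-2r)^2}{u(1-u)}>0.
\]
Since $g'(\frac12)=0$, the function $g$ is strictly convex and decreases strictly from $H_b(r)$ to $0$. The function $F(s)=g(s)+(r-s)g'(s)$ has derivative $(r-s)g''(s)>0$ on $(0,r)$, and runs from $-\infty$ to $g(r)>0$. So $t_c$ is well defined.

For any test channel, $\E\,d(S,\hS)=q+(1-2q)\Pr(X\ne\hS)$. Let $t_Z=\min_xp_{X|Z}(x|Z)$. Since $X$ and $Y$ are uniform,
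\[
I(X;Z|Y)=H(Y|Z)-H(X|Z)=\E\,g(t_Z).
\]
Also $\Pr(X\ne\hS)\ge\E\min(t_Z,r)$, with equality exactly when $\hS$ is a maximum a posteriori (MAP) estimate of $X$ from $(Z,Y)$. When $t_Z<r$, the MAP estimate is unique and depends only on $Z$. When $t_Z=\frac12$, it is unique and equals $Y$.

Let $R<H_b(r)$, so that $0<t\le t_c$. Put $\lambda=-g'(t)>0$ and $\psi(s)=g(s)+\lambda\min(s,r)$. On $[0,r]$ the unique minimizer of $\psi$ is $t$, and on $[r,\frac12]$ it is $\frac12$. Moreover $\psi(t)-\psi(\frac12)=F(t)\le0$, with equality exactly when $t=t_c$. Hence every test channel with $I(X;Z|Y)\le R$ satisfies
\begin{equation}\label{binbd}
R+\lambda\Pr(X\ne\hS)\ge\E\,\psi(t_Z)\ge\psi(t)=R+\lambda\big(\theta t+(1-\theta)r\big).
\end{equation}

Equality is attained as follows. With probability $\theta$, let $Z$ be the output of a binary symmetric channel with input $X$ and crossover probability $t$, and let $\hS=Z$. Otherwise let $Z$ be an erasure symbol, and let $\hS=Y$. This $\hS$ is uniform. Thus $\Delta(R,0)=\Delta(R,1)$, and both equal the stated distortion.

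Conversely, any test channel attaining $\Delta(R,0)$ makes \eqref{binbd} an equality. It therefore has $\E\,g(t_Z)=R$, $t_Z\in\{t,\frac12\}$ almost surely, and a MAP decoder. In particular $\Pr(t_Z=t)=\theta$. Given a value of $Z$ with $t_Z=t$, the entropies of $X$ and $\hS$ are $H_b(t)$ and $0$. Given a value with $t_Z=\frac12$, both are $1$. Hence
\[
\Gamma(R)=H(X|Z)-H(\hS|Z)=\theta H_b(t).
\]

At $R=H_b(r)$, the choice $Z=\hS=X$ attains the least possible distortion $q$. Any optimizer has $\hS=X$, so $\Gamma(R)=0$, in agreement with $t=0$. At smaller rates the distortion exceeds $q$, so $R_{\max}=H_b(r)$. Theorems~\ref{th1} and~\ref{th2} complete the proof.

\end{document}
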